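# Transformers Trained Only to Climb a Tree Provably Turn Around at the Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Huang, Liang and Chi (2025) showed that a one-layer transformer can learn to find a root-to-goal path in two stages: it climbs from the goal to the root, then reads its own outputs in reverse. Their model has a second head and stage tokens to control the turn, and every step is supervised. We ask what a model trained on the climb alone does when it is allowed to keep running. We prove that it turns around and writes the root-to-goal path. One head suffices, with no stage token and no marker for the root, even if training consists only of single parent lookups. The training data do not force this behavior, and the limiting direction of gradient descent does not exhibit it. It comes from a bounded correction to that direction, which records the training context length. We compute this correction and obtain a threshold that is sharp up to an additive constant. After squared-loss training on lookups in trees with $N$ nodes, the model turns correctly on test trees with largest branching number at most $N-O(1)$ and fails from $N+O(1)$ on, subject to a degree condition at the root and its child on the path.

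**Keywords:** training dynamics of transformers, chain of thought, implicit bias, emergence

## 1 Introduction

A chain of thought (CoT) often has several stages, and the model must decide for itself when one ends and the next begins. Recent training theory explains how transformers learn to reverse a scratchpad [1] and to backtrack from a dead end [2, 3]. These explanations share two features.

- *A dedicated mechanism.* A separate attention head triggers or performs the change of direction.
- *A training signal.* Changing direction is either demonstrated in the data or helps to earn a reward.

It is therefore unclear whether a stage of reasoning can arise with neither.

### 1.1 Running past the root

We study the path-finding task of Yang et al. [1], which follows experiments of Brinkmann et al. [4]. The prompt lists the edges of a tree and names a goal leaf. The desired CoT climbs to the root, turns, and descends along the same path. Our question is:

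> *If a transformer is trained only on climbing steps, what does it do after it reaches the root?*

There is reason to expect failure. The turn in [1] is made by a token that attends to itself, and during the climb attending to oneself is always an error. The descent reads previously generated tokens, which are never the right ones to read during the climb.

### 1.2 Our contributions

- *Construction.* Both stages are one rule: leave the current node without going back, and go back only if there is no other way. A single head implements it (Theorem 1).
- *Optimization.* We analyze gradient descent on the whole key–query matrix, from zero, using only climbing steps. Two scalars $\mu,\lambda$ diverge with $\mu/\lambda\to1$, while $e^{\mu-\lambda}=\kappa+O(1)$. Here $\kappa$ is the root-mean-square context length under squared loss, and twice the mean context length under cross-entropy (Theorem 2).
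- *Generalization.* The trained head performs the unseen turn and descent, at any depth, up to branching number $\kappa\pm O(1)$. This holds with greedy decoding (Theorem 3) and with the raw feedback of [1] (Theorem 4). Sharpening the trained attention solves every tree (Corollary 1).

### 1.3 Related work

**Learning to traverse graphs.** The closest work is [1], which trains two heads on all steps of the CoT, using perfect binary trees. We remove the second head, the stage tokens, and all supervision from the turn onward. Yang et al. [2] learn two-head depth-first search from rewards. Ma and Sojoudi [3] learn it from traces that contain backtracking. Huang et al. [5] obtain reverse reasoning on star graphs from multi-token prediction. In each case the objective favors the behavior that is learned. Our reduction to a few scalars by relabeling symmetry follows [1, 3].

**Implicit bias.** Limiting directions of attention weights are studied in [6], and bounded corrections to a limiting direction were analyzed for linear classifiers in [7]. Wu and Cao [8] show that one-step supervision teaches a nearest-neighbor rule that can then be iterated. Their head also learns to suppress its own token, and they identify a limiting ratio of two weights. In our problem the limiting ratio gives the wrong prediction, and the new behavior consists of selecting the suppressed token.

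**Reversal and emergence.** Work on the reversal curse [9] concerns facts stored in the weights, whereas our tree is given in context. Non-backtracking walks are classical, and retracing a computation from its written history goes back to Bennett [10]. Our threshold gives an example of an untrained ability that appears abruptly with scale [11]. In agreement with [12], the underlying weights change gradually.

**Notation.** Write $[S]=\{1,\dots,S\}$, $x_+=\max(x,0)$, and $e_a$ for a standard basis vector. The positive constants $c,C$, and those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the training degree bound $\Delta$ below. They may change between occurrences.

## 2 Formulation

**Trees and paths.** A tree $\mathcal T$ has distinct node labels in $[S]$. Its goal-to-root path is $v_0,v_1,\dots,v_m=r$, with $m\ge2$. Extend it by $v_{m+i}=v_{m-i}$ for $i\in[m]$. Let $v_{-1}\in[S]$ be a label absent from the tree.

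**Input embedding.** The *column* $(a,b)$ is the vector $(e_a;e_b)\in\mathbb R^{2S}$. Other orthonormal embeddings are equivalent by an isometry. The prompt $E^{(0)}$ lists the edges as (parent, child), followed by $(v_{-1},v_0)$. The desired outputs and the teacher-forced contexts are

$$o^{(k)}=(v_{k-1},v_k),\qquad E^{(k)}=(E^{(0)},o^{(1)},\dots,o^{(k)}),\qquad k\in[2m].$$

Steps $1,\dots,m$ are the *climb*, step $m+1$ is the *turn*, and the remaining steps are the *descent*.

These are the forward-reasoning labels of [1] without the stage row. Our prompt also omits their root marker and uses an ordinary unused label in place of their special filler.

**Architecture.** The model is one attention head,

$$f(E;W)=VE\,\mathsf{softmax}(E^\top WE_{:,-1}),\qquad V=\begin{pmatrix}0&I\\ I&0\end{pmatrix}.$$

The last column $E_{:,-1}$ is the *query*. As in the first head of [1], the fixed value matrix swaps the two halves of a column. All entries of $W$ are trainable. Each half of an output is a probability vector.

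**Multi-step reasoning.** *Rounding* replaces each half of an output by the basis vector of its largest coordinate. An output is *correct* if it rounds to its label without ties. *Greedy decoding* appends the rounded output to the context. *Raw feedback*, used in [1], appends the output $\hat o^{(k)}$ itself. In that case we put

$$\mathcal L_{\mathsf{test}}=\tfrac12\sum_{k=1}^{2m}\|\hat o^{(k)}-o^{(k)}\|^2 .$$

## 3 Construction of Transformers

Let $\Pi=I-\mathbf 1\mathbf 1^\top/S$. For $\theta=(\mu,\lambda,\xi,\zeta)$ define

$$W(\theta)=\begin{pmatrix}-\lambda\Pi&\xi\Pi\\ \zeta\Pi&\mu\Pi\end{pmatrix}.$$

Up to a constant that the softmax ignores, a query $(x;y)$ gives a column $(x';y')$ the score

$$\mu\langle y',y\rangle-\lambda\langle x',x\rangle+\xi\langle x',y\rangle+\zeta\langle y',x\rangle. \tag{1}$$

We call the exponential of (1) the *weight* of the column. Thus $\mu$ rewards columns that end at the current node, and $\lambda$ penalizes those that lead back to the previous node.

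**Theorem 1 (One rule for both stages).** *Suppose $\lambda>0$ and $\mu-\lambda>\xi_++\zeta_+$. On every tree, raw feedback with $\beta W(\theta)$ satisfies $\mathcal L_{\mathsf{test}}\to0$ as $\beta\to\infty$.*

The climb writes a reversed copy of each edge it uses. At the root, the only column ending at the current node is the query, so the head reflects it. From then on, the reversed copies are the only way to continue without going back.

Fitting the climb does not imply the second inequality of Theorem 1.

**Proposition 1 (A climber that never turns).** *Let $\bar\theta=(1,1,0,0)$. On every tree, $f(E^{(k-1)};\beta W(\bar\theta))\to o^{(k)}$ as $\beta\to\infty$ for all $k\le m$. For every $\beta>0$, the output on $E^{(m)}$ is incorrect.*

## 4 Training Dynamics and Generalization

**Assumption 1 (Climbing data).** Training examples are pairs $(\mathcal T,k)$ with $1\le k\le m(\mathcal T)$. Each tree has $N$ nodes and at most $\Delta$ children per node. The distribution, including the label $v_{-1}$, is invariant under permutations of $[S]$.

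This covers the perfect binary trees of [1] with $k$ uniform on the climb. It also covers chains with $k=1$, where the model sees one lookup and no branching.

**Training.** The input is $E^{(k-1)}$, of length $n=N-1+k$. Write its output as $(\hat x;\hat y)$. We treat two losses, each with an exponent $j$ and a scale $\kappa\in[N,4N]$.

| Loss | $\ell$ | $j$ | $\kappa$ |
|---|---|---|---|
| squared, as in [1] | $\frac12\lVert(\hat x;\hat y)-o^{(k)}\rVert^2$ | $2$ | $\sqrt{\mathbb E n^2}$ |
| cross-entropy | $-\log\hat x_{v_{k-1}}-\log\hat y_{v_k}$ | $1$ | $2\,\mathbb E n$ |

With $L=\mathbb E\ell$, we run $W^{(t+1)}=W^{(t)}-\eta\nabla L(W^{(t)})$ from $W^{(0)}=0$.

### 4.1 Optimization on the climb

**Theorem 2 (The weights record the context length).** *Suppose Assumption 1 holds, $N\ge N_0(\Delta)$, and $0<\eta\le(S-1)/8$. Then $W^{(t)}=W(\theta_t)$ for all $t$. There is $T=N^{O(1)}S/\eta$ such that, for all $t\ge T$,*

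$$L(W^{(t)})\asymp\frac S{\eta t},\qquad \lambda_t=\frac1j\log\frac{\eta t}S+O(1)\ \ge\ 2\log N,$$

$$\big|e^{\mu_t-\lambda_t}-\kappa\big|\le C,\qquad -\log(C\lambda_t)\le\xi_t,\zeta_t\le \frac C{\sqrt N}.$$

In particular $\theta_t/\lambda_t\to\bar\theta$. Gradient descent converges in direction to the climber that never turns.

Here is an informal explanation of $\kappa$. Late in training, attention of about $e^{-\lambda}$ leaks to the query, and about $ne^{-\mu}$ leaks to the irrelevant columns. The squared loss is roughly

$$e^{-2\lambda}+ne^{-\lambda-\mu}+n^2e^{-2\mu}.$$

Gradient descent equalizes the two leaks, so the query weighs as much as $n$ irrelevant columns. During the climb this leak vanishes. At the root there is no parent edge to compete with, and the query becomes the heaviest column.

### 4.2 Generalization to the turn and the descent

Work in the setting of Theorem 2. Let a test tree have $\widetilde N$ nodes, and let $D$ be the largest number of children of a node. Call the tree *admissible* if $D\le N^2$ and each of $r$ and $v_{m-1}$ has at most $N/2$ children. Its size and depth are limited only by the vocabulary.

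**Theorem 3 (Sharp threshold).** *There is $C_*=C_*(\Delta)$ such that the following holds under greedy decoding, for every $t\ge T$ and every admissible tree.*

1. *All $m$ climbing outputs are correct.*
2. *If $D\le\kappa-C_*$, all $2m$ outputs are correct.*
3. *If $D\ge\kappa+C_*$, the output at the turn is incorrect.*

For squared-loss training on single lookups, $\kappa=N$. Adding a bounded number of irrelevant edges to the training prompts can therefore switch on forward reasoning for a given test tree. The training loss tends to zero on both sides of this transition, and longer training does not repair a failure.

**Theorem 4 (Raw feedback).** *Fix an admissible tree. For all sufficiently large $t$, the three conclusions of Theorem 3 hold under raw feedback. If $D\le\kappa-C_*$, then also $\hat o^{(k)}\to o^{(k)}$ for every $k\ne m+1$, and*

$$\limsup_{t\to\infty}\mathcal L_{\mathsf{test}}\le 20\,(\widetilde N/N)^2 .$$

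When $\widetilde N\gg N$, most of the attention at the turn falls on irrelevant columns. The next step nevertheless recovers the path.

Finally, Theorem 2 places $\theta_t$ in the region covered by Theorem 1.

**Corollary 1.** *Fix $t\ge T$. On every tree, with no degree restriction, $\beta W^{(t)}$ satisfies $\mathcal L_{\mathsf{test}}\to0$ as $\beta\to\infty$.*

## 5 Conclusion

The second stage of forward path finding needs neither a controller nor a training signal. It is a by-product of how gradient descent balances two vanishing errors in the first stage, and it is invisible in the limiting direction of the weights. As in [1], we use population gradients and a fixed value matrix. Whether the turn survives finite samples or trained values remains open.

## Appendix A: Construction Analysis

Call $(v_k,v_{k-1})$ the *target* of step $k$. Its swap is $o^{(k)}$.

**Lemma 1 (Scores).** *Let $\lambda\ge0$. In $E^{(k-1)}$ the query occurs once if $k\le m+1$ and twice otherwise, with score $\mu-\lambda$. At the turn, the target is the query. At every other step the target occurs once, with score $\mu$. All remaining columns have score at most $\xi_++\zeta_+$.*

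*Proof.* List the columns whose second label is $v_{k-1}$. During the climb they are the query and the edge from the parent. At the turn there is only the query. During the descent, $v_{k-1}=v_i$ for some $1\le i<m$. The columns are then the prompt edge $(v_{i+1},v_i)$, the query, which equals that edge, and $o^{(i)}=(v_{i-1},v_i)$. Now apply (1). ∎

**Lemma 2 (Selection).** *Suppose $\beta\to\infty$, $\theta/\beta\to\theta'$, and a context of fixed length converges. Suppose that, in the limit context, one column has a $\theta'$-score exceeding all others by at least $a>0$. Then the other columns eventually receive total attention at most $e^{-a\beta/2}$. The output converges to the swap of the limit of that column.*

*Proof.* By continuity of (1), the actual score gaps are eventually at least $3a\beta/4$. ∎

**Proof of Theorem 1.** The hypotheses give $\mu>\mu-\lambda>\xi_++\zeta_+$. By Lemma 1 the target is the unique maximizer at every step. Apply Lemma 2 inductively. ∎

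**Proof of Proposition 1.** The first claim follows from Lemmas 1 and 2. At the turn, the only column ending in $r$ has weight $1$. The columns $(r,v_{m-1})$ and $(v_{m-2},v_{m-1})$ also have weight $1$ each. So the first half of the output prefers $v_{m-1}$ to $r$. ∎

## Appendix B: Convergence Analysis

**Reduction to four scalars.** At $W(\theta)$, relabeling symmetry implies that each block of $\nabla L$ commutes with all permutation matrices. Each block is therefore a combination of $I$ and $\mathbf 1\mathbf 1^\top$. Its entries sum to zero, because adding a constant to all scores does not change the loss. Hence each block is a multiple of $\Pi$. Since $\|\Pi\|_F^2=S-1$, we get $W^{(t)}=W(\theta_t)$ with

$$\theta_{t+1}=\theta_t-\gamma\nabla_\theta L,\qquad \gamma=\eta/(S-1)\le1/8.$$

Put

$$s=\mu+\lambda,\qquad\rho=\mu-\lambda,\qquad z=e^\rho,\qquad w=e^{-\mu},\qquad\delta=Nw.$$

Write $d_\mu=-\partial_\mu L$, and likewise for $\lambda,\xi,\zeta$. One step adds $\gamma d_s$ to $s$ and $\gamma d_\rho$ to $\rho$, where $d_s=d_\mu+d_\lambda$ and $d_\rho=d_\mu-d_\lambda$. Throughout, $N$ is sufficiently large in terms of $\Delta$.

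**Lemma 3 (Gradient estimates).** *For either loss, the following hold on*

$$\mathcal R=\{s\ge0,\ \ 1\le z\le300N,\ \ \xi\le1,\ \ \zeta\le1\}.$$

1. *$|d_s|,|d_\rho|\le8$, and $d_s\gtrsim\delta^2/(1+\delta)^3$.*
2. *$-Ce^\xi d_s\le d_\xi\le CN^{-1/2}e^{-s/2}d_s$, and the same holds with $\zeta$ in place of $\xi$.*
3. *$d_\rho\ge0$ if $z\le e$, and $d_\rho\le0$ if $z\ge100N$.*
4. *If $\delta\le1/N$, then $d_s\asymp L\asymp\delta^j$, and $d_\rho=A\,(\kappa-z+O(1))$ for some $A\asymp\delta^j/N$.*

### B.1 Proof of Theorem 2

**The iterates stay in $\mathcal R$.** We have $\theta_0\in\mathcal R$. Suppose $\theta_0,\dots,\theta_t\in\mathcal R$. By part 1 of Lemma 3, $s$ increases, and a step changes $s$ and $\rho$ by at most $1$. Part 3 then gives $1\le z_{t+1}\le300N$. By part 2,

$$\xi_{t+1}\le \frac C{\sqrt N}\sum_{\tau\le t}e^{-s_\tau/2}(s_{\tau+1}-s_\tau)\lesssim\frac1{\sqrt N}\int_0^\infty e^{-s/2}\,ds .$$

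The same holds for $\zeta$. This closes the induction and proves $\xi_t,\zeta_t\le C/\sqrt N$.

The lower bound in part 2 gives

$$e^{-\xi_{t+1}}\le e^{-\xi_t}\exp\big(Ce^{\xi_t}(s_{t+1}-s_t)\big)\le e^{-\xi_t}+C'(s_{t+1}-s_t),$$

since the argument of the exponential is bounded. Therefore

$$\xi_t,\zeta_t\ge-\log(1+Cs_t). \tag{2}$$

**Phase I: learning the lookup.** On $\mathcal R$ we have $\delta\le N$ and $\delta^2=N^2e^{-s}/z\gtrsim Ne^{-s}$. Part 1 gives $d_s\gtrsim e^{-s}/N^2$, so

$$e^{s_t}\gtrsim\gamma t/N^2. \tag{3}$$

Let $T_1$ be the first time that $s_t\ge6\log N$. For $t\ge T_1$ we have $\delta\le N^{-2}$. Part 4 then applies, and gives $|z_{t+1}-z_t|\le CN\delta^j\le1$.

**Phase II: balancing the leaks.** By part 4 there is a constant $C_1\ge1$ with the following property. If $t\ge T_1$ and $|z_t-\kappa|>C_1$, then $z$ moves toward $\kappa$ without crossing it, and

$$|\rho_{t+1}-\rho_t|\gtrsim\frac{|z_t-\kappa|}N\,(s_{t+1}-s_t).$$

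Let $\phi=|\log(z/\kappa)|$ and $\psi=e^\phi-1$. Since $|z-\kappa|\ge N(1-e^{-\phi})$, such a step satisfies

$$\phi_{t+1}\le\phi_t-c(1-e^{-\phi_t})(s_{t+1}-s_t)$$

for some $c\le1$. Using $e^{-x}\le1-x/2$ on $[0,1]$, we obtain

$$\psi_{t+1}\le\psi_t\big(1-\tfrac c2(s_{t+1}-s_t)\big).$$

At time $T_1$ we have $\psi\le4N$, and $\psi\ge1/(4N)$ as long as $|z-\kappa|>C_1$. So there is a time $T_2\ge T_1$ with $|z_{T_2}-\kappa|\le C_1$ and $s_{T_2}=O(\log N)$. By (3), $T_2\le N^{O(1)}/\gamma$. Steps in $z$ have size at most $1$ and point inward outside this window. Hence $|z_t-\kappa|\le C_1+1$ for all $t\ge T_2$.

**After Phase II.** Now $z\asymp N$, so $\delta\asymp\sqrt Ne^{-s/2}\asymp e^{-\lambda}$. By part 4, each step increases $e^{js/2}$ by an amount of order $\gamma N^{j/2}$. Both $\gamma T_2$ and $e^{s_{T_2}}$ are at most $N^{O(1)}$. So, for $t\ge N^C/\gamma$ with $C$ large,

$$e^{j\lambda_t}\asymp\gamma t,\qquad L\asymp\frac1{\gamma t},\qquad\lambda_t\ge2\log N .$$

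Finally $s_t\lesssim\lambda_t$, so (2) gives the remaining bound. ∎

### B.2 Proof of Lemma 3

We estimate the gradients of one example and then average. Let its query be $(u,v)$ and its target $(p,v)$. Write column $i$ as $(x_i,y_i)$, with attention $\alpha_i$. Let $X$ and $Y$ be the distributions of $x_i$ and $y_i$ under $\alpha$, so the output is $(Y;X)$.

Let $O$ be the set of columns other than the target and the query. All of them have $y_i\ne v$. They fall into three classes.

- $K$ consists of those with $x_i=u$. There are at most $\Delta$, each of weight $e^{-\lambda}=zw\le\min(\sqrt z,e^\mu)$.
- $F$ consists of those with $x_i=v$ or $y_i=u$. There are at most $\Delta+1$, each of weight $e^\xi$, $e^\zeta$ or $e^{\xi+\zeta}$.
- The rest have weight $1$. There are at least $N/2$ of them.

No column of $K\cup F$ has $x_i=p$. Each label is the first label of at most $\Delta+1$ columns and the second label of at most two. The total weight of $O\setminus K$ is $\Omega=n+O(1)\le3N$.

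Let $q$ be the reciprocal of the total weight. The target has attention $P=e^\mu q$, and the query has attention $U=zq$. Let $Q$, $Q_K$ and $Q'$ be the attention on $O$, $K$ and $O\setminus K$. On $\mathcal R$,

$$q\le\frac{2Q}N,\qquad q\le\min(P,1-P)\le2P(1-P),\qquad\frac{1-P}P\asymp\delta. \tag{4}$$

If $z\ge100N$, then $Q'\le0.03\,U$, $Q_K\le\Delta N^{-1/2}U$ and $Q_K\le\Delta P$. In that case

$$Q'\le U/32,\qquad Q_K\le U/32,\qquad Q_K^2\le PU/32. \tag{5}$$

#### Squared loss

**Gradient computation.** Define

$$\varepsilon_i=(e_{x_i}-e_p;\,e_{y_i}-e_v),\qquad\bar\varepsilon=\sum_i\alpha_i\varepsilon_i,\qquad G=\|\bar\varepsilon\|^2=2\ell,\qquad h_i=\langle\varepsilon_i,\bar\varepsilon\rangle-G.$$

The derivative of $\ell$ in the score of column $i$ is $\alpha_ih_i$. All inner products between the $\varepsilon_i$ lie in $[0,4]$, and the target has $\varepsilon_i=0$. Also $1-X_p\ge U$ and $1-Y_v=Q$. Hence

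$$\tfrac12(1-P)^2\le U^2+Q^2\le G\le4(1-P)^2,\qquad -G\le h_i\le4(1-P). \tag{6}$$

Give the query the index $0$. By (1), $d_\mu=PG-Uh_0$ and $d_\lambda=Uh_0+\sum_K\alpha_ih_i$. Using $\sum_i\alpha_ih_i=0$, we get

$$d_s=PG+\sum_K\alpha_ih_i, \tag{7}$$

$$d_\rho=PG-2Uh_0-\sum_K\alpha_ih_i=\sum_{O\setminus K}\alpha_ih_i-Uh_0. \tag{8}$$

Moreover $d_\xi=-\sum_{x_i=v}\alpha_ih_i$ and $d_\zeta=-\sum_{y_i=u}\alpha_ih_i$. Expanding the inner products gives

$$h_i=X_{x_i}+Y_{y_i}+X_p+Y_v-\|X\|^2-\|Y\|^2\qquad(i\in K\cup F). \tag{9}$$

For $i=0$ the same formula holds with $1$ subtracted.

**Part 1.** Since $|h_i|\le4$, we have $|d_s|,|d_\rho|\le8$. The bounds on label multiplicities give

$$\sum_{a\ne u,p}X_a^2\le CqQ,\qquad\sum_{b\ne v}Y_b^2\le(C+e^{-\lambda})qQ. \tag{10}$$

Let $i\in K$. In (9), the terms $X_u,X_p,Y_v$ dominate their own squares, and $Y_{y_i}\ge e^{-\lambda}q$. Thus $h_i\ge-CqQ\ge-CG/N$. As $Q_K\le\Delta P$, equations (6) and (7) yield

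$$\tfrac14P(1-P)^2\le\tfrac12PG\le d_s\le8(1-P)^2. \tag{11}$$

Together with (4), this proves part 1.

**Part 2.** Columns with $x_i=v$ have attention at most $e^{\xi+1}q$. By (4), (6) and (11),

$$d_\xi\ge-Ce^\xi q(1-P)\ge-Ce^\xi d_s.$$

For the upper bound, let $i\in F$. We have $X_u\le(1+\Delta)zq$, so (9) and (10) give $-h_i\le C(z^2q^2+\sqrt z\,qQ)$. By (4) and (6),

$$-h_i\le CG\min\Big\{1,\ \frac{z^2}{N^2}+\frac{\sqrt z}N\Big\}\le CG\sqrt{z/N}.$$

For the last step, consider $z\le N$ and $z>N$ separately. Since $\alpha_i\le e^2q=e^2Pe^{-s/2}/\sqrt z$, we get

$$d_\xi\le CN^{-1/2}e^{-s/2}PG.$$

Now use (11). The argument for $\zeta$ is identical.

**Part 3.** Suppose $z\le e$. Every column but the target then has attention $O(q)$, so all coordinates of $X$ and $Y$ are $O(P)$. By (6) and (9), for $i\in K\cup\{0\}$,

$$h_i\le C\min(P,1-P)\le2CP(1-P).$$

The first form of (8) gives

$$d_\rho\ge PG-CqP(1-P)\ge\big(\tfrac12-C/N\big)P(1-P)^2\ge0 .$$

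Suppose instead $z\ge100N$. We have $\|\varepsilon_0\|^2=2$. The product $\langle\varepsilon_0,\varepsilon_i\rangle$ equals $2$ on $K$ and is at most $1$ on $O\setminus K$. Therefore

$$h_0=\Big\langle P\varepsilon_0+\sum_O\alpha_i(\varepsilon_0-\varepsilon_i),\ U\varepsilon_0+\sum_O\alpha_i\varepsilon_i\Big\rangle\ge2PU+UQ'-4Q^2.$$

Also $G\ge2U^2$, so $h_i\le U+4Q-2U^2$ on $O\setminus K$. By (5), $4Q\le U/4$ and $4Q^2\le(Q'+P)U/4$. The second form of (8) now gives

$$d_\rho\le Q'U\big(\tfrac32-3U\big)-\tfrac74PU^2 .$$

This is nonpositive if $U\ge1/2$. If $U<1/2$, then $P\ge15/32$ and the first term is at most $3U^2/64$, so it is again nonpositive.

**Part 4.** Let $\delta\le1/N$. By (4), (6) and (11), $1-P\asymp\delta$ and $d_s\asymp\ell\asymp\delta^2$. Put $B=q^{-1}\sum_{O\setminus K}\alpha_i\varepsilon_i$.

Each half of $B$ is a nonnegative vector with entries $O(1)$ and sum $\Omega$, minus $\Omega$ times a basis vector. So $\|B\|^2=2n^2+O(N)$. Since $Q_K=O(\delta^2)$, we have $\bar\varepsilon=Pw(B+z\varepsilon_0)+O(\delta^2)$. The second form of (8) becomes

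$$\begin{aligned}d_\rho&=Pw\langle B-z\varepsilon_0,\bar\varepsilon\rangle-(Q'-U)G\\&=w^2\big(\|B\|^2-2z^2\big)+O(\delta^3)\\&=2w^2\big(n^2-z^2+O(N)\big).\end{aligned}$$

The last step uses $\delta^3\le Nw^2$. Averaging proves part 4 with $A=2w^2(\kappa+z)$.

#### Cross-entropy

Here $\ell=-\log X_p-\log Y_v$. Its negative derivative in the score of column $i$ is

$$\alpha_i\Big(\frac{\mathbf 1\{x_i=p\}}{X_p}+\frac{\mathbf 1\{y_i=v\}}{Y_v}-2\Big).$$

The absolute values of these terms sum to at most $4$, so $|d_s|,|d_\rho|\le8$. Summing the relevant terms gives

$$d_s=\frac P{X_p}(1-X_p)+\frac P{Y_v}Q+2Q_K,\qquad d_\rho=\Big(\frac P{X_p}-1\Big)+2Q'-2U+\frac U{1-Q}.$$

Since $P\le X_p\le P+\Delta q$, (4) gives $d_s\asymp1-P$. This proves part 1. Next, $d_\xi=-2\sum_{x_i=v}\alpha_i\in[-Ce^\xi q,0]$, and likewise for $\zeta$. This proves part 2.

If $z\le e$, then $d_\lambda=2U-U/Y_v+2Q_K\le Cq$. So $d_\rho=d_s-2d_\lambda\ge0$ by (4). If $z\ge100N$, then (5) gives

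$$d_\rho\le U\big(\tfrac1{16}-2+\tfrac{16}{15}\big)<0.$$

This proves part 3.

Finally, let $\delta\le1/N$. Then $d_s\asymp\ell\asymp\delta$, and

$$P/X_p=1-O(w),\qquad Q'=w(n+O(1)),\qquad U=w(z+O(1)),\qquad UQ=O(w).$$

So $d_\rho=w(2n-z+O(1))$. Averaging proves part 4 with $A=w$. ∎

## Appendix C: Generalization Analysis

Let $t\ge T$ and $u=v_{m-1}$. By Theorem 2,

$$z=\kappa+O(1),\qquad e^\lambda\ge N^2,\qquad e^{\xi_++\zeta_+}\le3/2.$$

### C.1 Proof of Theorem 3

It suffices to examine the teacher-forced contexts, because greedy decoding produces them until its first error.

**Steps other than the turn.** Each label occurs at most $D+2$ times in either half of the context. By Lemma 1, a wrong label collects weight at most $2z+\frac32(D+2)$. The right label collects at least $e^\mu\ge zN^2$, which is larger. So all these steps are correct.

**The turn.** Let $Z$ be the total weight and $(Y;X)$ the output. The query $(u,r)$ has weight $z$, and each edge from $u$ to a child has weight $e^{-\lambda}$. A prompt edge whose parent is neither $u$ nor $r$ has weight exactly $1$. Write $\deg a$ for the number of children of $a$, with $\deg a=0$ for labels outside the tree. Admissibility gives

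$$\begin{aligned}&ZY_r=z,&&ZY_b\le3\quad(b\ne r),\\&z\le ZX_u\le z+Ne^{-\lambda},&&ZX_r\le3N/4,\\&\deg a\le ZX_a\le\deg a+\tfrac32&&(a\ne u,r).\end{aligned} \tag{12}$$

Take $C_*$ large. If $D\le\kappa-C_*$, then

$$ZX_a\le z-4\qquad\text{for all }a\ne u, \tag{13}$$

so the output rounds to $(r,u)=o^{(m+1)}$.

If $D\ge\kappa+C_*$, a node $a$ with $D$ children is neither $u$ nor $r$. Then (12) gives $ZX_a\ge ZX_u+1$, and the output is incorrect. ∎

### C.2 Proof of Theorem 4

Let $t\to\infty$ with the tree fixed. We use Lemma 2 with $\beta=\lambda_t$ and $\theta'=\bar\theta$.

**The climb and the turn.** Each climbing target is a prompt column and has $\bar\theta$-score gap $1$. By induction, each climbing output is within $2e^{-\lambda_t/2}$ of its label. The scores at the turn therefore differ from their teacher-forced values by $O(\lambda_te^{-\lambda_t/2})=o(1)$. Hence

$$\hat o^{(m+1)}=(Y;X)+o(1),$$

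with $X,Y$ as in (12). The gaps that decide the rounding in C.1 are at least $1/Z$, and $Z$ is bounded in $t$. So the conclusions about the climb and the turn carry over.

**The first step of the descent.** Suppose $D\le\kappa-C_*$. Every subsequence of times has a further subsequence along which $X,Y,z,Z$ converge. It suffices to work along the latter, and we use the same letters for the limits. By (12), $X_u=Y_r=z/Z$.

The limiting query is $(Y;X)$, so a column $(a,b)$ has $\bar\theta$-score $X_b-Y_a$. By (12) and (13):

- The target $(v_{m-2},u)$ scores at least $(z-3)/Z$.
- The prompt edge $(r,u)$ scores $0$.
- Every other column $(a,b)$ has $b\ne u$ and scores at most $(z-4)/Z$.
- The query scores $\|X\|^2-\|Y\|^2\le\sum_{a\ne u}X_a^2\le(z-4)/Z$.

Lemma 2 gives $\hat o^{(m+2)}\to o^{(m+2)}$.

**The remaining steps.** Inductively, the limit context at step $k\ge m+3$ is $E^{(k-1)}$ with $o^{(m+1)}$ replaced by $(Y;X)$. That column scores at most $X_{v_{k-1}}<1$. By Lemma 1, the target scores $1$ and all other columns score at most $0$. Lemma 2 gives $\hat o^{(k)}\to o^{(k)}$.

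**The test loss.** Only the turn contributes in the limit, and it contributes at most $2(1-z/Z)^2$. Besides the query, its context has $\widetilde N-1+m\le2\widetilde N$ columns, each of weight at most $3/2$. So $1-z/Z\le3\widetilde N/z$. Since $z\ge0.95N$, the limit superior is at most $20(\widetilde N/N)^2$. ∎
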